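\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,geometry}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}

\title[Random measurements and nonlocality]{The exact number of random measurements that reveal nonlocality in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two observers share a state $\rho$ on $\C^d\otimes\C^d$, and each of them can measure in $n$ independent Haar distributed bases. We determine, as $d\to\infty$, the least $n$ for which their outcomes admit no local hidden variable model. We assume that the marginals are much more mixed than the state: $\tr\rho_A^2+\tr\rho_B^2\le(\tr\rho^2/\ln d)^{C_0}$, with $C_0$ a universal constant. Then, with probability tending to one, this least $n$ is the integer part of $2\ln d/(1-\gamma_E-Q(\rho))$, where $\gamma_E$ is Euler's constant and $Q$ is the subentropy. When the quotient is close to an integer, two consecutive values are allowed. For maximally entangled and for Haar random pure states the quotient is $4.7305\ldots\ln d$. For pure states with sufficiently mixed marginals we also compute the local content and the resistance to white noise beyond the threshold.
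\end{abstract}

\maketitle

\section*{Introduction}

Measurements on the two parts of an entangled state can produce statistics that no Local Hidden Variable Model (LHVM) reproduces \cite{Bell}. The standard examples use carefully chosen measurements. This paper asks how many measurements are needed when they are chosen at random.

Gonz\'alez-Guill\'en, Jim\'enez, Palazuelos and Villanueva \cite{GJPV} asked how common nonlocality is, and described two ways of sampling a quantum correlation. The first is to sample the state and the measurements themselves. They set it aside, for lack of a natural measure on dichotomic observables and because of the high dimensions involved. The second is to take the inner products of $n+n$ random unit vectors of $\mathbb R^m$. For this model they proved nonlocality when $m/n\le0.004$ and locality when $m/n>2$, and asked whether the transition is sharp. The first bound was raised to $0.1269$ in \cite{GLPV}.

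We return to the first procedure. For complete von Neumann measurements there is a canonical measure, and we show that the transition is then as sharp as it can be: it happens at one explicit number of measurements, or at worst at one of two consecutive numbers.

Let $\rho$ be a density matrix on $\C^d\otimes\C^d$. For $x,y=1,2,\dots$ let $(u_{x,a})_{a=1}^d$ and $(v_{y,b})_{b=1}^d$ be independent Haar distributed orthonormal bases of $\C^d$. If Alice and Bob use their first $n$ bases, they observe the distribution
\begin{equation}\label{P}
P_n(a,b|x,y)=\langle u_{x,a}\otimes v_{y,b},\,\rho\,(u_{x,a}\otimes v_{y,b})\rangle,\qquad 1\le x,y\le n.
\end{equation}
A \emph{strategy} is a list of outcomes $\sigma=(a_1,\dots,a_n,b_1,\dots,b_n)$, one for each setting. The distribution $P_n$ is \emph{local} if there is a probability measure $\mu$ on strategies such that $P_n(a,b|x,y)=\mu(a_x=a,\,b_y=b)$ for all $a,b,x,y$. Equivalently, $P_n$ satisfies every Bell inequality. Removing settings preserves locality, so the problem is to find the random variable
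$$N=\min\{n:\ P_n\text{ is nonlocal}\}.$$

This model has been studied in small dimension. For a maximally entangled pair of qubits, $P_2$ is nonlocal with probability about $0.28$ \cite{LHBR}. Numerical work indicates that the probability of nonlocality grows quickly with the number of settings \cite{Rosier} and, for two settings, decreases with the dimension \cite{Fonseca}. Sampling by volume is considered in \cite{Duarte,LVL}, and specially designed random measurements give large Bell violations in \cite{JP}. We know of no earlier result giving the order of $N$ for large $d$.

Let $(p_i)$ be the eigenvalues of $\rho$, let $(X_i)$ be independent exponential variables of mean one, and put
\begin{equation}\label{J}
W=\sum_ip_iX_i,\qquad J(\rho)=\E[W\ln W],\qquad \beta(\rho)=\tr\rho_A^2+\tr\rho_B^2,
\end{equation}
where $\rho_A,\rho_B$ are the reduced states. One has $J(\rho)=1-\gamma_E-Q(\rho)$, where $\gamma_E$ is Euler's constant and $Q$ is the subentropy of Jozsa, Robb and Wootters \cite{JRW} (see Section \ref{prelim}). Our main result is the following.

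\begin{theorem}\label{main}
There are universal constants $C_0$ and $K$ with the following property. For each $d$ let $\rho$ be a state on $\C^d\otimes\C^d$ such that
\begin{equation}\label{hyp}
\beta(\rho)\le\Big(\frac{\tr\rho^2}{\ln d}\Big)^{C_0},
\end{equation}
and set
$$n_*=\frac{2\ln d}{J(\rho)},\qquad \varepsilon=K\,\frac{\ln n_*}{\ln d}.$$
Then $\varepsilon\le1/10$ for large $d$ and, with probability tending to one as $d\to\infty$,
$$\lfloor n_*-\varepsilon\rfloor\le N\le\lfloor n_*+\varepsilon\rfloor .$$
\end{theorem}

Some condition on the marginals is necessary, since a pure product state has the same spectrum as a maximally entangled one. For a pure state, (\ref{hyp}) only requires the effective Schmidt rank $1/\tr\rho_A^2$ to exceed a power of $\ln d$. This holds for maximally entangled states. It also holds with probability tending to one for Haar random pure states, for which $\E\tr\rho_A^2=2d/(d^2+1)$. For pure states $\varepsilon=O(\ln\ln d/\ln d)$. So in both cases, outside a set of dimensions of density zero,
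$$N=\Big\lfloor\frac{2\ln d}{1-\gamma_E}\Big\rfloor=\lfloor4.7305\ldots\ln d\rfloor$$
with probability tending to one. In particular, with any fixed number of random settings, the probability that these states violate some Bell inequality tends to zero. For states that satisfy (\ref{hyp}) and $\tr\rho^2\to0$, the theorem gives $N=(4+o(1))\ln d/\tr\rho^2$.

Theorem \ref{main} follows from a criterion for each $n$.

\begin{theorem}\label{criterion}
There are universal constants $C$ and $K$ such that the following holds when $n\ge\ln d$ and $\beta(\rho)\le n^{-C}$.
\begin{itemize}
\item[a)] If $n^2J(\rho)\ge(2n-2)\ln d+K\ln n$, then $P_n$ is nonlocal with probability tending to one as $d\to\infty$.
\item[b)] If $n^2J(\rho)\le(2n-2)\ln d-K\ln n$, then $P_n$ is local with probability tending to one as $d\to\infty$.
\end{itemize}
\end{theorem}

The criterion compares two amounts of information. The number $J(\rho)$ plays the role of the mutual information between the outcomes of one pair of measurements. A strategy has to imitate $n^2$ such pairs at once, and about $d^{2n}e^{-n^2J(\rho)}$ strategies do so. An LHVM needs about $d^2$ of them to produce all pairs of outcomes. Part b) says that this count is the only obstruction. Its conclusion is exact: the LHVM reproduces all the $n^2d^2$ probabilities, including the very small ones.

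The proof also shows how nonlocality grows past the threshold. For pure states with $\beta(\rho)\le n^{-C}$, Theorem \ref{beyond} gives the limiting local content when $n/\ln d$ converges. It also shows that the critical visibility is $(2+o(1))\sqrt{\ln d/n}$ when $n/\ln d\to\infty$. All our results are asymptotic, and we have not optimized $C_0$, $C$ or $K$. They concern the model (\ref{P}), and do not locate the threshold in the vector model of \cite{GJPV}.

Several ideas come from probabilistic combinatorics. The moment computations are modelled on those for the clique number of a random graph \cite{BE} and for submatrices with large average \cite{BDN}. An LHVM is a fractional decomposition of a weighted graph into complete bipartite graphs. We first find an approximate decomposition and then absorb the error in a dense reserve, as is done in design theory \cite{BKLO,Montgomery}. To find the threshold to within one setting we need a form of balanced sampling \cite{DT} that costs little entropy, and we derive it from Alon's necklace theorem \cite{Alon}.

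Section \ref{prelim} contains the notation and the estimates on random bases. Parts a) and b) of Theorem \ref{criterion} are proved in Sections \ref{upper} and \ref{lower}, and Theorem \ref{main} is deduced at the end of the latter. Section \ref{after} deals with larger $n$.

\section{Preliminary results}\label{prelim}

We write $L=\ln d$, $J=J(\rho)$ and $\beta=\beta(\rho)$. Throughout the paper
\begin{equation}\label{standing}
n\ge L,\qquad\beta\le n^{-C},
\end{equation}
where $C$ is a large universal constant, chosen after all the others, and $d$ is large. Since $\beta\ge2/d$, we have $d\ge n^C$, that is, $L\ge C\ln n$. The letters $c,c'$ denote positive universal constants that may change from line to line. \emph{With high probability} means with probability tending to one as $d\to\infty$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

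An \emph{array} is a family $r=(r_{xy}(a,b))$ of real numbers with $x,y\le n$ and $a,b\le d$. Each $d\times d$ matrix $r_{xy}$ is a \emph{block}, and a \emph{line} is a row or a column of a block. Functions and inequalities are applied entrywise. We put
$$\av r_{xy}=\frac1{d^2}\sum_{a,b}r_{xy}(a,b),\qquad\|r\|_1=\sum_{x,y}\av|r_{xy}|.$$
An array is \emph{non-signalling} if the average of row $a$ of $r_{xy}$ does not depend on $y$, and the average of column $b$ does not depend on $x$. A nonnegative measure $\mu$ on strategies, of any total mass, defines the non-signalling array
$$\hat\mu_{xy}(a,b)=d^2\mu(a_x=a,\,b_y=b).$$
These arrays form a convex cone $\mathcal C$. The array $w=d^2P_n$ is non-signalling, and $P_n$ is local if and only if $w\in\mathcal C$.

\begin{lemma}\label{trim}
If $g\ge0$ is an array and $\|\hat\mu_0-g\|_1\le\eta$, there is a measure $\mu$ with $\hat\mu\le g$ and $\|g-\hat\mu\|_1\le(n^2+1)\eta$.
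\end{lemma}
\begin{proof}
Start from $\mu_0$ and visit the entries one at a time. Where the current array exceeds $g$, scale down the strategies through that entry until there is equality. The total mass removed is at most $\eta$, so the array changes by at most $n^2\eta$ in norm.
\end{proof}

If the nonzero eigenvalues $p_i$ are distinct, $W$ has density $\sum_ic_ip_i^{-1}e^{-z/p_i}$, where $c_i=\prod_{j\ne i}p_i/(p_i-p_j)$. Hence $J=1-\gamma_E+\sum_ic_ip_i\ln p_i$. The last sum is $-Q(\rho)$ by the definition in \cite{JRW}, and the general case follows by continuity. We will only use (\ref{J}) and the next lemma.

\begin{lemma}\label{Jlemma}
We have $\E e^{W/2}\le2$, $\Var W=\tr\rho^2$,
$$\tfrac3{10}\tr\rho^2\le J\le1-\gamma_E\qquad\text{and}\qquad J=\tfrac12\tr\rho^2+O\big((\tr\rho^2)^{3/2}\big).$$
If $V\ge0$ and $\|V-W\|_{L_2}\le\eta\le1$, then $|\E[V\ln V]-J|\le c\sqrt\eta$.
\end{lemma}
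\begin{proof}
For convex $\chi$ we have $\E\chi(W)\le\E\chi(X_1)$, which gives the upper bounds on $\E e^{W/2}$ and $J$. With $s=\tr\rho^2$, the central moments of $W$ of orders $2,3,4$ are $s$, $2\sum p_i^3\le2s$ and $3s^2+6\sum p_i^4\le9s^2$. The standard inequality $z\ln z-z+1\ge3(z-1)^2/(2z+4)$ and Cauchy--Schwarz give
$$J\ge\frac{3s^2}{2\,\E[(W-1)^2(W+2)]}\ge\frac{3s}{10}.$$
The expansion of $J$ follows from $|z\ln z-(z-1)-\frac12(z-1)^2|\le c|z-1|^3$. The last claim follows from $|z\ln z-z'\ln z'|\le c|z-z'|^{1/2}(1+z+z')$ and Cauchy--Schwarz.
\end{proof}

We will use two known theorems.

\begin{theorem}[{\cite[Theorem 5.17]{Meckes}}]\label{unitary}
If $G$ is a $\Lambda$-Lipschitz function on the unitary group $\mathcal U(d)$ for the norm $\|\cdot\|_2$, then $\Pr(G\ge\E G+s)\le e^{-cds^2/\Lambda^2}$ for the Haar measure and all $s>0$.
\end{theorem}

\begin{theorem}[Alon \cite{Alon}]\label{necklace}
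Given $q$ absolutely continuous finite positive measures on an interval and an integer $k\ge1$, the interval can be cut at no more than $q(k-1)$ points, and the pieces distributed into $k$ shares, so that every share has a fraction $1/k$ of every measure.
\end{theorem}

The following tail bounds are also standard.

\begin{lemma}\label{tails}
Let $u$ be uniform on the unit sphere of $\C^d$, and let $u'$ be either an independent copy of $u$ or uniform on the unit sphere of $u^\perp$. For every matrix $T$ and $s>0$, each of the events
$$|d\langle u,Tu\rangle-\tr T|>s\|T\|_2,\qquad d\,|\langle u',Tu\rangle|>s\|T\|_2$$
has probability at most $c'e^{-cs}$.
\end{lemma}
\begin{proof}
For the first event we may take $T$ Hermitian and traceless, with eigenvalues $t_i$ and $\|T\|_2=1$. Write $u=g/|g|$ with $g$ a standard complex gaussian vector. Then $d\langle u,Tu\rangle=\E[\langle g,Tg\rangle\mid u]$, so $\E e^{\pm d\langle u,Tu\rangle/2}\le\prod_i(1\mp t_i/2)^{-1}\le e^{1/4}$. For the second event, write $d^2|\langle u',Tu\rangle|^2$ as the product of $d|Tu|^2$ and $d|\langle u',Tu/|Tu|\rangle|^2$. Apply the first bound to each factor, conditioning on $u$ for the second one.
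\end{proof}

\begin{lemma}\label{lines}
Let $\delta=n^{-7}$. With high probability $w\le n^3$, and every line of $w$ has at most $n^{-6}d$ entries smaller than $\delta$.
\end{lemma}
\begin{proof}
By symmetry it is enough to consider rows. Fix $u=u_{x,a}$ and let $B=d(\langle u|\otimes I)\rho(|u\rangle\otimes I)\ge0$, so that $w_{xy}(a,b)=d\langle v_{y,b},Bv_{y,b}\rangle$. By Lemma \ref{tails}, $\tr B=d\langle u,\rho_Au\rangle$ lies in $[1/2,2]$ except with probability $c'e^{-cn^2}$. Condition on such a $u$. By the same lemma, a given entry exceeds $2+2n^2$ with probability at most $c'e^{-cn^2}$.

If $v$ is uniform on the sphere, $d$ times the squared modulus of one of its coordinates has density at most one. Diagonalizing $B$ and using convexity,
$$\Pr\big(d\langle v,Bv\rangle\le4\delta\big)\le\E\Big(2-\frac{d\langle v,Bv\rangle}{4\delta}\Big)_+\le\int_0^\infty\Big(2-\frac z{8\delta}\Big)_+dz=16\delta.$$
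Let $\chi(s)=\min\{1,(2-s/\sqrt\delta)_+\}$ and $G=\frac1d\sum_b\chi(\sqrt d\,|B^{1/2}v_{y,b}|)$. The fraction of entries of the row below $\delta$ is at most $G$. Moreover $\E G\le16\delta$, and $G$ is a $\sqrt{2/\delta}$-Lipschitz function of the basis. By Theorem \ref{unitary}, $G\le17\delta\le n^{-6}$ except with probability $e^{-cd\delta^3}\le e^{-c\sqrt d}$. Since $n\ge L$, a union bound over entries and lines finishes the proof.
\end{proof}

We now show that a few entries of $w$, slightly modified, behave like independent variables even on very unlikely events. Let $\rho=\sum_ip_i|\psi_i\rangle\langle\psi_i|$ be a spectral decomposition, let $\mathcal I=\{i:p_i\ge n^{-100}\}$ and $\rho'=\sum_{i\notin\mathcal I}p_i|\psi_i\rangle\langle\psi_i|$. Define
$$\tilde w_{xy}(a,b)=\tr\rho'+d^2\sum_{i\in\mathcal I}p_i|\langle u_{x,a}\otimes v_{y,b},\psi_i\rangle|^2,\qquad\tilde W=\tr\rho'+\sum_{i\in\mathcal I}p_iX_i.$$
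For pure states $\tilde w=w$ and $\tilde W=W$. If $u,v$ are independent and uniform, $d^2\langle u\otimes v,\rho'(u\otimes v)\rangle$ has mean $\tr\rho'$ and second moment
$$\frac{d^2}{(d+1)^2}\big((\tr\rho')^2+\tr(\rho'_A)^2+\tr(\rho'_B)^2+\tr(\rho')^2\big).$$
Its variance is therefore at most $\beta+n^{-100}$. So for every entry
\begin{equation}\label{close}
\|w_{xy}(a,b)-\tilde w_{xy}(a,b)\|_{L_2}\le2n^{-50},\qquad\text{and also}\qquad\|W-\tilde W\|_{L_2}\le n^{-50}.
\end{equation}

\begin{prop}\label{decoupling}
Fix at most two outcomes for each of the $2n$ settings. Let $Z$ be the family of entries of $\tilde w$ indexed by a chosen outcome of Alice and a chosen outcome of Bob. Let $Z_0$ be a family of independent copies of $\tilde W$ with the same index set. For every Borel function $0\le\Phi\le1$,
$$|\E\Phi(Z)-\E\Phi(Z_0)|\le n^{-100}\,\E\Phi(Z_0)+e^{-n^3}.$$
\end{prop}
\begin{proof}
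For each chosen vector $u$ of Alice and each $i\in\mathcal I$, let $\varphi_{u,i}=\sqrt d\,(\langle u|\otimes I)\psi_i\in\C^d$. There are $q\le2n^{101}$ such vectors, and we may assume $q\geq1$. Let $\Gamma$ be their Gram matrix. If $\Psi_i$ is the matrix of coefficients of $\psi_i$, then
$$\langle\varphi_{u,i},\varphi_{u',j}\rangle=d\langle u',\Psi_j\Psi_i^*u\rangle .$$
The trace of $\Psi_j\Psi_i^*$ is $1$ if $i=j$ and $0$ otherwise. Since $p_i\Psi_i\Psi_i^*\le\rho_A$, we have $\|\Psi_j\Psi_i^*\|_2\le\|\Psi_i\|\le n^{50}\beta^{1/4}$. By Lemma \ref{tails} with $s=n^4$,
$$\|\Gamma-I\|\le qn^{54}\beta^{1/4}\le n^{-251}$$
except with probability $c'q^2e^{-cn^4}$. Condition on vectors of Alice with this property.

For each chosen vector $v$ of Bob, put $\zeta^v=(\sqrt d\,\langle\varphi_{u,i},v\rangle)_{u,i}\in\C^q$. The entry of $Z$ at $(u,v)$ is $\tr\rho'+\sum_ip_i|\zeta^v_{u,i}|^2$. If the $\zeta^v$ were independent standard complex gaussian vectors, $Z$ would have the law of $Z_0$. So it suffices to compare these two laws of $(\zeta^v)_v$. Under both, all coordinates have modulus at most $n^2$ except with probability $c'nqe^{-cn^4}$. We compare the densities on this region.

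Reveal Bob's vectors one at a time. Each is uniform on the sphere of a subspace of dimension $d'\in\{d,d-1\}$. The projections of the $\varphi_{u,i}$ onto this subspace have Gram matrix $\Gamma'=\Gamma$, or $\Gamma'=\Gamma-\zeta^{v'}(\zeta^{v'})^*/d$ if a vector $v'$ of the same basis has been revealed. In both cases $\|\Gamma'-I\|\le n^{-250}$. The conditional density of $\zeta^v$ is that of a linear image of the uniform measure on a sphere:
$$\frac{(d'-1)\cdots(d'-q)}{(\pi d)^q\det\Gamma'}\Big(1-\frac{\langle\zeta,(\Gamma')^{-1}\zeta\rangle}d\Big)_+^{d'-q-1}.$$
For $|\zeta|^2\le qn^4$, the logarithm of its ratio to $\pi^{-q}e^{-|\zeta|^2}$ is
$$O\big(qn^4\|\Gamma'-I\|+q^2n^8/d\big)=O(n^{-145}).$$
There are at most $2n$ vectors, so the ratio of the joint densities is $1+O(n^{-144})$. The exceptional probabilities add up to $o(e^{-n^3})$.
\end{proof}

In particular, two entries of a block in different rows and columns are within $2n^{-100}$ of an independent pair in total variation. So for a Borel function $|\chi|\le n^4$, the mean square of $\av\chi(\tilde w_{xy})-\E\chi(\tilde W)$ is $O(n^{-92}+n^8/d)$. Hence, with high probability,
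\begin{equation}\label{lln}
\sum_{x,y}\av\chi(\tilde w_{xy})=n^2\,\E\chi(\tilde W)+o(1).
\end{equation}

Finally, a \emph{profile} is a Borel function $\phi:[0,\infty)\to\{0\}\cup[n^{-41},n^4]$ such that $\E\phi(\tilde W)=1$. We write $I(\phi)=\E[\phi(\tilde W)\ln\phi(\tilde W)]\ge0$.

\section{An upper bound for $N$: Part a) of Theorem \ref{criterion}}\label{upper}

Nonlocality is detected by a Bell inequality whose coefficients are essentially the logarithms of the quantum probabilities. We keep an entropy term in it, which is needed to find the exact threshold. Let $H(\mu)$ denote the Shannon entropy of $\mu$, with natural logarithms.

\begin{prop}\label{witness}
Let $\phi$ be a strictly positive profile and $f=\phi(\tilde w)$. With high probability, every probability measure $\mu$ on strategies satisfies
$$\sum_{x,y}\av(\hat\mu_{xy}\ln f_{xy})\le2nL+\ln n-H(\mu).$$
\end{prop}
\begin{proof}
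Let $\Pi(\sigma)=\prod_{x,y}f_{xy}(a_x,b_y)$. By Proposition \ref{decoupling},
$$\E\,\Pi(\sigma)\le1+n^{-100}+n^{4n^2}e^{-n^3}\le2.$$
Hence $\sum_\sigma\Pi(\sigma)\le nd^{2n}$ with probability at least $1-2/n$. The left hand side in the statement equals $\sum_\sigma\mu(\sigma)\ln\Pi(\sigma)$. By Jensen's inequality this is at most $\ln\sum_\sigma\Pi(\sigma)-H(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion} a)]
Let $\phi_0(z)=\min\{\max\{z,n^{-40}\},n^3\}$. By (\ref{close}) and $\E e^{W/2}\le2$, we have $\|\phi_0(\tilde W)-W\|_{L_2}=O(n^{-40})$. So $\E\phi_0(\tilde W)=1+O(n^{-40})$, and $\phi=\phi_0/\E\phi_0(\tilde W)$ is a strictly positive profile. Lemma \ref{Jlemma} gives $I(\phi)=J+O(n^{-20})$.

With high probability $w\le n^3$. Then $f=\phi(\tilde w)$ satisfies $|w-f|\le|w-\tilde w|+O(n^{-37})$, so $\|w-f\|_1\le n^{-30}$ with high probability. Since $|\ln f|\le41\ln n$, (\ref{lln}) yields
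$$\sum_{x,y}\av(w_{xy}\ln f_{xy})=n^2I(\phi)+o(1)=n^2J+o(1).$$
Suppose that $w=\hat\mu$ for a probability measure $\mu$. Every strategy has mass at most $n^3/d^2$, so $H(\mu)\ge2L-3\ln n$. Proposition \ref{witness} then gives
$$n^2J\le(2n-2)L+4\ln n+o(1).$$
This contradicts the hypothesis if $K\ge5$.
\end{proof}

\section{A lower bound for $N$: Part b) of Theorem \ref{criterion}}\label{lower}

The LHVM is built in two steps. We first reproduce $(w-\delta)_+$ with a very small error. We then show that the rest of $w$, which is close to the constant $\delta$, belongs to $\mathcal C$.

For the first step it is natural to give a strategy a weight proportional to the product of its $n^2$ entries. Under this weighting the logarithm of the product fluctuates by about $\sqrt{nL}$, which is much more than our margin $K\ln n$. The next lemma removes these fluctuations without changing the law of any single entry.

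\begin{lemma}\label{balanced}
Let $\nu$ be a probability measure on $\mathbb R$, let $Y$ be a Borel function with $|Y|\le t$ $\nu$-almost surely, and let $M,k\ge2$ be integers. There is a random vector $(Z_1,\dots,Z_M)$ such that
\begin{itemize}
\item[(i)] every $Z_i$ has law $\nu$;
\item[(ii)] the joint law has a density $\Theta\le(kM)^4$ with respect to $\nu^{\otimes M}$;
\item[(iii)] $\sum_iY(Z_i)\le M\int Y\,d\nu+5t$ with probability at least $1-M/k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the family of subsets of $\{1,\dots,kM\}$ of size $M$ that are unions of at most two intervals. Then $|\mathcal F|\le(kM)^4$. Given $y\in[-t,t]^{kM}$, call $T\in\mathcal F$ \emph{balanced} if
$$\sum_{i\in T}y_i\le\frac1k\sum_iy_i+4t.$$
We claim that the constant vector $1/k$ is a convex combination of indicator vectors of balanced sets. By separation, it suffices to find for each $h\in\mathbb R^{kM}$ a balanced $T$ with $\sum_{i\in T}h_i\ge\frac1k\sum_ih_i$.

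Regard $1$, $y$ and $h$ as step functions on $[0,kM]$, add constants to make them positive, and apply Theorem \ref{necklace}. There are at most $3k-2$ pieces, so some share $A$ consists of at most two intervals. The lengths $\alpha_i=|A\cap[i-1,i]|$ satisfy
$$\sum_i\alpha_i=M,\qquad\sum_i\alpha_iy_i=\frac1k\sum_iy_i,\qquad\sum_i\alpha_ih_i=\frac1k\sum_ih_i.$$
Only the cells containing an endpoint of $A$, at most four, can have $0<\alpha_i<1$. Their $\alpha_i$ add up to an integer $s$. Round up the $s$ of them with the largest $h_i$, and round down the others. This gives a set $T\in\mathcal F$. The sum of $h$ has not decreased and the sum of $y$ has changed by at most $4t$, which proves the claim.

Now take independent $\omega_1,\dots,\omega_{kM}$ with law $\nu$, and let $y_i=Y(\omega_i)$. Given these, choose a random balanced set $T$ that contains each index with probability $1/k$. Its law can be taken to depend only on which sets are balanced, so the choice is measurable. Let $(Z_1,\dots,Z_M)$ be $(\omega_i)_{i\in T}$ in uniformly random order.

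Given $\omega$, each $Z_j$ is a uniformly chosen term of $\omega$, which gives (i). For each fixed $T$ the list has law $\nu^{\otimes M}$, so a union bound over $\mathcal F$ gives (ii). The variance of $\frac1k\sum_iy_i$ is at most $Mt^2/k$, so (iii) follows from Chebyshev's inequality.
\end{proof}

\begin{prop}\label{approx}
There is a universal constant $C_1$ with the following property. Let $\phi$ be a profile such that
$$n^2I(\phi)\le(2n-2)L-C_1\ln n\qquad\text{and}\qquad n\Var\phi(\tilde W)\le\frac{L^2}{C_1\ln n}.$$
Then there is a measure $\mu$ on strategies, depending on the bases, such that $\E\|\hat\mu-\phi(\tilde w)\|_1\le n^{-45}$.
\end{prop}
\begin{proof}
Write $I=I(\phi)$. Let $\nu_0$ be the law of $\tilde W$, and let $d\nu=\phi\,d\nu_0$ and $Y=\ln\phi$. Under $\nu$, the function $Y$ has mean $I$ and $|Y|\le t=41\ln n$. Apply Lemma \ref{balanced} with $M=n^2$ and $k=n^{103}$. We obtain a density $\Theta\le n^{420}$ on $n\times n$ matrices $z=(z_{xy})$.

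\emph{Step 1: rectangles.} For a nonempty rectangle $S=S_A\times S_B\subset\{1,\dots,n\}^2$, put
$$j=|S_A|+|S_B|-2,\qquad m=\min\{j,\,2n-2-j\},\qquad Y_S=\sum_{(x,y)\in S}Y(z_{xy}).$$
Thus $m=0$ only for single points and for the full square. We claim that
\begin{equation}\label{slack}
|S|\,I\le jL-mL/3\qquad\text{if }m\ge1.
\end{equation}
Indeed, $|S|\le(1+j/2)^2$ and $I\le(2n-2)L/n^2$. The function $j\mapsto j-(2n-2)(1+j/2)^2/n^2$ is concave. It is at least $-2/n$ at $j=0$, at least $0.4(n-1)$ at $j=n-1$, and zero at $j=2n-2$. So it is at least $0.4m-2/n\ge m/3$.

\emph{Step 2: truncation.} Let $\mathcal G$ be the set of matrices $z$ such that
\begin{equation}\label{good}
Y_S\le|S|\,I+5t+mL/6
\end{equation}
for the full square and for all rectangles with $m\ge1$. We show that $\mathcal G$ has probability at least $1-n^{-100}$ under $\Theta\,\nu^{\otimes M}$.

For $|\lambda|\le1/2$ and $s\ge0$ we have $s^{1+\lambda}\le s+\lambda s\ln s+c\lambda^2(s-1)^2$. This follows from $e^\theta\le1+\theta+\theta^2e^{|\theta|}/2$ with $\theta=\lambda\ln s$. Therefore
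$$\int e^{\lambda(Y-I)}\,d\nu\le\exp\big(c\lambda^2\Var\phi(\tilde W)\big).$$
Take $\lambda=\pm10^4\ln n/L$. Under $\nu^{\otimes M}$, a sum of at most $mn$ of the $Y(z_{xy})$ deviates from its mean by more than $mL/6$ with probability at most
$$2\exp\Big(-m\ln n\Big(\frac{10^4}6-\frac{10^8c}{C_1}\Big)\Big)\le n^{-1000m},$$
provided that $C_1$ is large. If $m=j\geq1$, then $|S|\le mn$, and we apply this bound to $S$. If $m=2n-2-j\geq1$, the complement of $S$ has at most $mn$ points. We apply the bound to the complement and combine it with Lemma \ref{balanced} (iii), which is (\ref{good}) for the full square. There are at most $2(2n)^{m+2}$ rectangles with a given $m$. So the probability that $z\notin\mathcal G$ is at most
$$n^{-101}+n^{420}\sum_{m\ge1}2(2n)^{m+2}n^{-1000m}\le n^{-100}.$$

\emph{Step 3: the measure.} Define
$$F(z)=\Theta(z)\,1_{\mathcal G}(z)\prod_{x,y}\phi(z_{xy}),\qquad\mu(\sigma)=d^{-2n}F(z^\sigma),\qquad z^\sigma_{xy}=\tilde w_{xy}(a_x,b_y).$$
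Let $\E_0$ denote expectation when all entries involved are independent with law $\nu_0$. Step 2 and Lemma \ref{balanced} (i) give
\begin{equation}\label{first}
1-n^{-100}\le\E_0F\le1,\qquad\E_0[F\mid z_{xy}]\le\phi(z_{xy}).
\end{equation}
We also have $\E_0[F\mid z_S]\le n^{420}\sup_{\mathcal G}e^{Y_S}$, where $z_S$ denotes the entries in $S$. Since $e^{5t}=n^{205}$, it follows from (\ref{slack}), (\ref{good}) and the hypothesis on $I$ that
\begin{equation}\label{cond}
d^{-j}\,\E_0[F\mid z_S]\le\begin{cases}n^{625}d^{-m/6}&\text{if }m\ge1,\\ n^{625-C_1}&\text{for the full square.}\end{cases}
\end{equation}

\emph{Step 4: the second moment.} Fix $x,y,a,b$. Let $\ell=\hat\mu_{xy}(a,b)$ and $f=\phi(\tilde w_{xy}(a,b))$. Then $\ell$ is the average of $F(z^\sigma)$ over the strategies with $a_x=a$ and $b_y=b$.

Pick two such strategies $\sigma,\sigma'$ independently and uniformly. The settings at which they agree define a rectangle $S\ni(x,y)$, and a given $S$ occurs with probability at most $d^{-j}$. The matrices $z^\sigma$ and $z^{\sigma'}$ share exactly the entries in $S$, so
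$$\E_0[F(z^\sigma)F(z^{\sigma'})]=\E_0\big[\E_0[F\mid z_S]^2\big].$$
By (\ref{first}), this is at most $\E_0f^2$ when $S$ is a point, and it is always at most $\sup\E_0[F\mid z_S]$. Hence, by (\ref{cond}) and $d\ge n^C$,
$$\E_0\ell^2\le\E_0f^2+n^{625-C_1}+n^{625}\sum_{m\ge1}2(2n)^{m+2}d^{-m/6}\le\E_0f^2+n^{-100}.$$
Using (\ref{first}) and $\phi\le n^4$ we also get $\E_0[\ell f]\ge\E_0f^2-n^{-96}$. Thus $\E_0(\ell-f)^2\le3n^{-96}$.

Each of $\ell^2$, $\ell f$ and $f^2$ is an average of nonnegative terms that involve at most two outcomes per setting and are bounded by $n^{840+8n^2}$. Their $\E_0$-expectations are $O(n^4)$. By Proposition \ref{decoupling}, replacing $\E_0$ by the true expectation changes each of the three by $O(n^{-96})$. So $\E|\ell-f|\le n^{-47}$. Averaging over $a,b$ and summing over $x,y$ proves the proposition.
\end{proof}

The second step is deterministic. The array $w$ may have entries very close to zero, so we cannot correct the error by subtracting a constant array. We use instead that an almost constant array is local even when it has a few zeros.

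\begin{lemma}\label{flat}
Let $0<\eta\le1/(400n^4)$. If $r$ is non-signalling, $0\le r\le1$, and every line of $r$ has average at least $1-\eta$, then $r\in\mathcal C$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the compact convex set of non-signalling arrays $s$ with $|s-r|\le\eta r$. For $s\in\mathcal K$, let $s_x(a)$ and $s'_y(b)$ be the row and column averages, and let $\bar s$ be the common average of the blocks. All these numbers lie in $[(1-\eta)^2,1+\eta]$.

Let the outcomes $a_x$ and $b_y$ be independent, with laws $s_x(\cdot)/(d\bar s)$ and $s'_y(\cdot)/(d\bar s)$. For each edge $e=(x,y)$ of the complete bipartite graph on the settings, put
$$\xi_e=\frac{\bar s\,s_{xy}(a_x,b_y)}{s_x(a_x)\,s'_y(b_y)}-1.$$
Then $-1\le\xi_e\le7\eta$, and $\xi_e$ has mean zero given the outcome at either endpoint. So the mean of $|\xi_e|$ given either endpoint is at most $14\eta$.

Let $\mu_s$ be the measure with density $\bar s\prod_e(1+\xi_e)$ with respect to this product law. Then
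$$(\hat\mu_s)_{xy}(a,b)=s_{xy}(a,b)\;\E\Big[\prod_{e\ne(x,y)}(1+\xi_e)\ \Big|\ a_x=a,\,b_y=b\Big].$$
Order the edges $e\ne(x,y)$ and use the identity
$$\prod_e(1+\xi_e)=1+\sum_e\xi_e+\sum_{e<e'}\xi_e\xi_{e'}\prod_{e''<e}(1+\xi_{e''}).$$
The last products lie in $[0,2]$. Every edge $e\ne(x,y)$ has an endpoint on which we do not condition, so the linear terms have conditional mean zero. Three edges of a bipartite graph form a forest. So one of $e,e'$ has an unconditioned endpoint that does not belong to the other. Integrating over that endpoint first, we see that $|\xi_e\xi_{e'}|$ has conditional mean at most $(14\eta)^2$. Therefore
$$|\hat\mu_s-s|\le196\,n^4\eta^2s\le\eta r.$$
It follows that the continuous map $s\mapsto r+s-\hat\mu_s$ sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $s$, and then $r=\hat\mu_s$.
\end{proof}

Proposition \ref{approx} controls the error only on average. The error can be large at some entries, and even on some whole lines. The next result absorbs it.

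\begin{prop}\label{absorb}
Let $\kappa=n^{-6}$ and $\Lambda\ge1$. Let $r$ be a non-signalling array with $0\le r\le\Lambda$. Suppose that every line has at most $\kappa d$ entries smaller than $1$, and that $\|(r-1)_+\|_1\le\kappa^2/\Lambda$. Then $r\in\mathcal C$.
\end{prop}
\begin{proof}
Let $R=(r-1)_+$, and let $r_x(a)$ be the average of row $a$ of $r_{xy}$. The lines of $\min\{r,1\}$ have averages in $[1-\kappa,1]$. So, for every $y$, the average of row $a$ of $R_{xy}$ lies between $r_x(a)-1$ and $r_x(a)-1+\kappa$.

Call the outcome $(x,a)$ \emph{heavy} if $r_x(a)>1+\kappa$ and \emph{light} otherwise, and do the same for Bob. The lines of $R$ at a light outcome have average at most $2\kappa$. Those at a heavy outcome have average above $\kappa$, so at most a fraction $\kappa/\Lambda$ of the outcomes of each setting are heavy. Hence the heavy columns contribute at most $\kappa$ to the average of any row of $R$, and likewise with rows and columns exchanged.

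\emph{Partial strategies.} We first represent $R$ exactly by a measure on strategies that specify only some of the outcomes. Such a strategy contributes to the block $(x,y)$ only if it specifies both $a_x$ and $b_y$.

Let $(x,a)$ be heavy and $h=r_x(a)-1-\kappa>0$. For each $y$ we can choose a row $0\le R'_{xy}(a,\cdot)\le R_{xy}(a,\cdot)$ of average $h$, supported on light outcomes. Consider the partial strategy in which $a_x=a$ and $b_1,\dots,b_n$ are independent with laws $R'_{xy}(a,\cdot)/(dh)$, and give it mass $h/d$. We call it a \emph{star} with centre $(x,a)$. It contributes exactly the rows $R'_{xy}(a,\cdot)$. Do this for all heavy outcomes of both parties. Stars with different centres use different entries.

What remains of $R$ is a nonnegative array $R''$ whose lines all have average at most $2\kappa$. Represent each of its entries by the partial strategy that specifies only $a_x=a$ and $b_y=b$, with mass $R''_{xy}(a,b)/d^2$.

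The total mass of all partial strategies is at most $\|R\|_1\le\kappa$. The mass of those that specify a given outcome, other than as the centre of a star, is at most $2n\kappa/d$. Indeed, each of them contributes to one of the $n$ lines at that outcome: a line of $R$ if the outcome is light, and a line of $R''$ if it is heavy.

\emph{Completion.} Complete each partial strategy at random, one setting at a time. Choose the new outcome uniformly among those that form an entry with $r\ge1$ with every outcome already specified for the other party. There are at least $(1-n\kappa)d\ge d/2$ choices.

The resulting measure $\mu$ satisfies $\hat\mu=R+D$, where $D\ge0$ comes from the pairs with at least one new outcome. By construction $D=0$ wherever $r<1$. The centre of a star belongs to no such pair, so
$$D\le d^2\Big(2\cdot\frac{2n\kappa}d\cdot\frac2d+\kappa\cdot\frac4{d^2}\Big)\le12n\kappa.$$
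Thus $r-\hat\mu=\min\{r,1\}-D$ is non-signalling, lies between $0$ and $1$, and has line averages at least $1-13n^{-5}$. It belongs to $\mathcal C$ by Lemma \ref{flat}, and hence so does $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion} b)]
Take $K=C_1+5$ and recall that $\delta=n^{-7}$. Let $\chi(z)=\min\{(z-\delta)_+,n^3\}$. Let $\phi_0(z)=\chi(z)$ if $\chi(z)\ge n^{-40}$, and $\phi_0(z)=0$ otherwise. By (\ref{close}) and $\E e^{W/2}\le2$, we have $\|\phi_0(\tilde W)-W\|_{L_2}\le2\delta$. So $m_0=\E\phi_0(\tilde W)=1+O(\delta)$, and $\phi=\phi_0/m_0$ is a profile with $\|\phi(\tilde W)-W\|_{L_2}=O(\delta)$. By Lemma \ref{Jlemma} and $J\le2L/n$,
$$n^2I(\phi)\le n^2J+1,\qquad n\Var\phi(\tilde W)\le\tfrac{10}3nJ+O(n\delta)\le7L.$$
Since $L\ge C\ln n$, Proposition \ref{approx} applies as soon as $C\ge7C_1$. Let $\mu_1$ be the measure that it provides. As $\chi$ is $1$-Lipschitz, (\ref{close}) gives
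$$\E\|m_0\hat\mu_1-\chi(w)\|_1\le2n^{-45}+n^2(n^{-40}+2n^{-50})\le2n^{-38}.$$

With high probability this norm is at most $n^{-32}$ and the conclusions of Lemma \ref{lines} hold. In that case $\chi(w)=(w-\delta)_+$, and Lemma \ref{trim} gives a measure $\mu$ with
$$\hat\mu\le(w-\delta)_+,\qquad\|(w-\delta)_+-\hat\mu\|_1\le n^{-29}.$$
The array $r=(w-\hat\mu)/\delta$ is non-signalling and satisfies $0\le r\le n^{10}$. It is smaller than $1$ only where $w<\delta$. Moreover $(r-1)_+=((w-\delta)_+-\hat\mu)/\delta$ has norm at most $n^{-22}$. Proposition \ref{absorb} with $\Lambda=n^{10}$ shows that $r\in\mathcal C$. Therefore $w=\hat\mu+\delta r\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $C\ge10K$, and we take $C_0=2C$. By Lemma \ref{Jlemma}, for large $d$ we have $n_*\ge4L$ and $n_*+1\le(L/\tr\rho^2)^2$. So (\ref{hyp}) gives $2/d\le\beta\le(n_*+1)^{-C}$. Hence $\varepsilon\le K/C\le1/10$, and (\ref{standing}) holds for $n_*-3\le n\le n_*+1$.

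If $n=n_*-1+s$, a direct computation using $n_*J=2L$ gives
$$n^2J-(2n-2)L=2Ls+J(1-s)^2.$$
For $n=\lfloor n_*+\varepsilon\rfloor$ we have $s>\varepsilon$. This expression is then at least $2K\ln n_*\ge K\ln n$, and $P_n$ is nonlocal with high probability. For $n=\lfloor n_*-\varepsilon\rfloor-1$ we have $-2\le s\le-\varepsilon$. The expression is then at most $-2K\ln n_*+4\le-K\ln n$, and $P_n$ is local with high probability.
\end{proof}

\section{Beyond the threshold}\label{after}

We consider two usual measures of nonlocality. The \emph{local content} of $P_n$ \cite{EPR} is the largest weight of a local distribution in a convex decomposition of $P_n$ into non-signalling distributions. Equivalently, it is the largest total mass of a measure $\mu$ with $\hat\mu\le w$. The \emph{critical visibility} is the largest $\lambda\in[0,1]$ such that $\rho_\lambda=\lambda\rho+(1-\lambda)I/d^2$ gives a local distribution with the same bases.

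Let $X$ be exponential of mean one. For $t>0$ put
$$m_t=1-e^{-t},\qquad g_t=\frac{\min\{X,t\}}{m_t},\qquad b_t=\E[X\ln_+(t/X)],$$
where $\ln_+=\max\{\ln,0\}$, and
$$h(t)=\E[g_t\ln g_t]=\ln\frac t{m_t}-\frac{b_t}{m_t}.$$
Since $b_t'=m_t/t-e^{-t}$, we have $h'(t)=b_te^{-t}/m_t^2>0$. So $h$ increases from $0$ to $1-\gamma_E$, and $h(t)\sim t/4$ as $t\to0$.

\begin{theorem}\label{beyond}
Let $\rho$ be pure with $\beta(\rho)\le n^{-C}$, and let $d\to\infty$.
\begin{itemize}
\item[a)] If $n/\ln d\to\tau$ with $2/(1-\gamma_E)<\tau<\infty$, the local content of $P_n$ converges in probability to $1-e^{-t}$, where $t$ is the solution of $h(t)=2/\tau$.
\item[b)] If $n/\ln d\to\infty$, the critical visibility is $(2+o(1))\sqrt{\ln d/n}$ with high probability.
\end{itemize}
\end{theorem}

The limit in a) is asymptotic to $8/\tau$ for large $\tau$. For the maximally entangled state, the hypothesis allows any $n\le(d/2)^{1/C}$.

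\begin{proof}
a) Recall that $\tilde w=w$ and $\tilde W=X$. Fix $0<t'<t$. Let $\phi_0(z)=\min\{z,t'\}$ for $z\ge n^{-40}$ and $\phi_0(z)=0$ otherwise, and let $\phi=\phi_0/\E\phi_0(X)$. This profile has bounded variance and $I(\phi)\to h(t')<2/\tau$, so Proposition \ref{approx} applies. Together with Lemma \ref{trim}, it gives with high probability a measure $\mu$ with $\hat\mu\le\phi_0(w)\le w$ and $\|\phi_0(w)-\hat\mu\|_1=o(1)$. By (\ref{lln}) its mass is $m_{t'}+o(1)$. Letting $t'\to t$ proves the lower bound.

For the upper bound, let $\phi$ be the profile proportional to $\min\{\max\{z,n^{-40}\},t\}$. Then $\ln\phi(z)\ge\ln(t/m_t)-\ln_+(t/z)-o(1)$, uniformly in $z$. Suppose that $q\hat\mu\le w$, where $q>0$ and $\mu$ is a probability measure. With high probability, Proposition \ref{witness} and (\ref{lln}) give, for all such $q$ and $\mu$,
$$\frac2\tau+o(1)\ge\frac1{n^2}\sum_{x,y}\av\big(\hat\mu_{xy}\ln\phi(w_{xy})\big)\ge\ln\frac t{m_t}-\frac{b_t+o(1)}q-o(1).$$
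Since $2/\tau=\ln(t/m_t)-b_t/m_t$, this forces $q\le m_t+o(1)$.

b) By convexity, the values of $\lambda$ that give a local distribution form an interval containing $0$, and $\beta(\rho_\lambda)\le\beta(\rho)$. Let $\lambda=s\sqrt{L/n}$ with $s>0$ fixed. Then $\tr\rho_\lambda^2=\lambda^2+(1-\lambda^2)/d^2=(1+o(1))\lambda^2$, which tends to zero. By Lemma \ref{Jlemma},
$$n^2J(\rho_\lambda)=\big(s^2/2+o(1)\big)\,nL.$$
Theorem \ref{criterion} now gives locality for $s<2$ and nonlocality for $s>2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alon} N. Alon, \emph{Splitting necklaces}, Adv. Math. 63 (1987), 247--253.

\bibitem{BKLO} B. Barber, D. K\"uhn, A. Lo, D. Osthus, \emph{Edge-decompositions of graphs with high minimum degree}, Adv. Math. 288 (2016), 337--385.

\bibitem{Bell} J. S. Bell, \emph{On the Einstein Podolsky Rosen paradox}, Physics 1 (1964), 195--200.

\bibitem{BDN} S. Bhamidi, P. S. Dey, A. B. Nobel, \emph{Energy landscape for large average submatrix detection problems in Gaussian random matrices}, Probab. Theory Related Fields 168 (2017), 919--983.

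\bibitem{BE} B. Bollob\'as, P. Erd\H os, \emph{Cliques in random graphs}, Math. Proc. Cambridge Philos. Soc. 80 (1976), 419--427.

\bibitem{DT} J.-C. Deville, Y. Till\'e, \emph{Efficient balanced sampling: the cube method}, Biometrika 91 (2004), 893--912.

\bibitem{Duarte} C. Duarte, S. Brito, B. Amaral, R. Chaves, \emph{Concentration phenomena in the geometry of Bell correlations}, arXiv:1810.00443.

\bibitem{EPR} A. C. Elitzur, S. Popescu, D. Rohrlich, \emph{Quantum nonlocality for each pair in an ensemble}, Phys. Lett. A 162 (1992), 25--28.

\bibitem{Fonseca} A. Fonseca, A. de Rosier, T. V\'ertesi, W. Laskowski, F. Parisio, \emph{Survey on the Bell nonlocality of a pair of entangled qudits}, Phys. Rev. A 98 (2018), 042105.

\bibitem{GJPV} C. E. Gonz\'alez-Guill\'en, C. H. Jim\'enez, C. Palazuelos, I. Villanueva, \emph{Sampling quantum nonlocal correlations with high probability}, Comm. Math. Phys. 344 (2016), 141--154; arXiv:1412.4010.

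\bibitem{GLPV} C. E. Gonz\'alez-Guill\'en, C. Lancien, C. Palazuelos, I. Villanueva, \emph{Random quantum correlations are generically non-classical}, Ann. Henri Poincar\'e 18 (2017), 3793--3813; arXiv:1607.04203.

\bibitem{JRW} R. Jozsa, D. Robb, W. K. Wootters, \emph{Lower bound for accessible information in quantum mechanics}, Phys. Rev. A 49 (1994), 668--677.

\bibitem{JP} M. Junge, C. Palazuelos, \emph{Large violation of Bell inequalities with low entanglement}, Comm. Math. Phys. 306 (2011), 695--746.

\bibitem{LHBR} Y.-C. Liang, N. Harrigan, S. D. Bartlett, T. Rudolph, \emph{Nonclassical correlations from randomly chosen local measurements}, Phys. Rev. Lett. 104 (2010), 050401.

\bibitem{LVL} P.-S. Lin, T. V\'ertesi, Y.-C. Liang, \emph{Naturally restricted subsets of nonsignaling correlations: typicality and convergence}, arXiv:2107.05646.

\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

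\bibitem{Montgomery} R. Montgomery, \emph{Fractional clique decompositions of dense partite graphs}, Combin. Probab. Comput. 26 (2017), 911--943.

\bibitem{Rosier} A. de Rosier, J. Gruca, F. Parisio, T. V\'ertesi, W. Laskowski, \emph{Strength and typicality of nonlocality in multisetting and multipartite Bell scenarios}, arXiv:1906.03235.

\end{thebibliography}

\end{document}
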